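\documentclass[a4paper,UKenglish]{lipics-v2021}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newcommand{\PML}{\mathrm{PML}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\subf}{\mathrm{Subf}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\title{Polyadic Boolean Modal Logics over Bounded Vocabularies:
A Short Proof of ExpTime-Completeness}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Polyadic Boolean Modal Logics over Bounded Vocabularies}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Modal and temporal logics}
\keywords{Boolean modal logics, polyadic modalities, satisfiability, type elimination}

\nolinenumbers
\hideLIPIcs

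\begin{document}

\maketitle

\begin{abstract}
Jaakkola showed that polyadic modal logic with permutations and Boolean operators on
accessibility relations has an \textsc{ExpTime}-complete satisfiability problem when both
the number of relations and their arities are bounded by a constant. We give a short direct
proof: try every polynomially small set of types, expand it to a larger set, and run type
elimination. The same algorithm gives \textsc{ExpTime}-completeness without either bound if
the only operators on relations are permutations and negation, a case that Jaakkola left
open. We also show that the full logic is \textsc{NExpTime}-hard with a single relation of
unbounded arity, and we reprove that its model checking problem is in \textsc{PTime}.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Many decidable logics of binary relations have \emph{polyadic} counterparts, which speak
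about relations of any arity. Examples are the uniform one-dimensional fragment
\cite{HK14,KK14}, which generalizes two-variable logic, and the polyadic description logics
of \cite{IK21}. A recurring question is whether higher arities make reasoning harder. This
paper concerns that question for \emph{Boolean} modal logics, in which a diamond may be
indexed by a Boolean combination of accessibility relations. Since relations can be
complemented, a formula may constrain every tuple of worlds, and it is not enough to arrange
witnesses for diamonds in a tree.

For binary relations, Lutz and Sattler \cite{LS01} proved that satisfiability is
\textsc{ExpTime}-complete with negation of relations and \textsc{NExpTime}-complete with
negation and intersection, and that the latter problem becomes \textsc{ExpTime}-complete if
the number of relations is bounded. Lutz, Sattler and Wolter \cite{LSW01} extended the last
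result to converse and identity. The polyadic case is due to Jaakkola \cite{J22,J23}. His
main theorem states that $\PML_c(p,s,\neg,\cap)$, the polyadic Boolean modal logic with
permutations and with at most $c$ relations of arity at most $c$, has an
\textsc{ExpTime}-complete satisfiability problem for every fixed $c\geq 2$.

The proof in \cite{J22} first rewrites the formula so that each diamond is indexed by a
\emph{table}, a complete description of the relations that hold on the permutations of a
tuple. The tables are then treated as new relation symbols, governed by three families of
axioms. A model of these axioms is closed under permutations, extended so that each tuple
has a table, and unfolded so that no tuple has two. This reduces the problem to polyadic
modal logic with the global diamond, whose upper bound is taken from the forward guarded
fragment \cite{B21}.

Our purpose is to give a simpler proof. It needs no normal form, no calculus of tables, no
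axioms and no upper bound for another logic. It consists of two lemmas about sets of types.
The first says that a set of types yields a model if it is \emph{saturated}, meaning that
true diamonds can be witnessed, and \emph{compatible}, meaning that relations can be defined
without witnessing a false diamond. Type elimination finds the largest saturated subset of
any set, so it remains to find a compatible set to start from. The second lemma says that a
compatible set stays compatible when we add all types that cannot be told apart from its
members by a fixed number of subformulas. Hence a suitable starting set can be generated
from polynomially many types, and we can try all possibilities in exponential time.

Several ingredients are borrowed. Type elimination is due to Pratt \cite{P79}, and assembling
models from small pieces is the mosaic method of N\'emeti \cite{N95}. Defining a structure
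separately on each small set of elements is standard for the uniform one-dimensional
fragment \cite{KK14}. Our second lemma selects one obstruction for each of constantly many
local configurations. This idea also underlies the axiom $\xi_1$ in the reduction of
\cite{J22}, which was in turn inspired by \cite{LSW01}. What we add is to use it as a closure
property of sets of types, which makes the rest of the reduction unnecessary.

We include three short supplements, none of which is needed for the main proof. First, our
algorithm also decides $\PML(p,s,\neg)$ in exponential time, with no bound on the vocabulary.
This covers the result of \cite{J22} on $\PML(\neg)$ and answers a question raised there.
Secondly, the preprint \cite{J22} states its main theorem with a bound on the number of
relations only, while the published version \cite{J23} bounds the arities as well. We show
that the bound on arities is necessary unless $\textsc{ExpTime}=\textsc{NExpTime}$. Thirdly,
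we reprove the remaining result of \cite{J22}, on model checking.

The paper is organized as follows. Section~\ref{sec:preliminaries} fixes the definitions,
and Section~\ref{sec:bounded} contains the whole proof of the main theorem. The supplements
are in Sections~\ref{sec:negation}, \ref{sec:one} and~\ref{sec:mc}.

\section{Preliminaries}\label{sec:preliminaries}

We use the logics of \cite{J22}. A \emph{vocabulary} $\tau$ is a set of relation symbols,
each of arity at least two. A \emph{frame} $\fF$ on a nonempty set $W$ assigns to each
$R\in\tau$ a relation $R^\fF\subseteq W^{ar(R)}$. A \emph{Kripke model} $\fM$ is a frame
together with a valuation $V$, which maps propositional symbols to subsets of $W$.

The \emph{terms} of arity $k+1$ are given by
\[\cR ::= R \mid p\cR \mid s\cR \mid \neg\cR \mid \cR\cap\cR,\]
where $R\in\tau$ has arity $k+1$. Such a term denotes a relation
$\sem{\cR}_\fF\subseteq W^{k+1}$. The symbol $R$ denotes $R^\fF$. The operator $p$ moves the
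last entry of each tuple to the front, $s$ exchanges the last two entries, and $\neg$ and
$\cap$ are complement in $W^{k+1}$ and intersection. The formulas of $\PML(p,s,\neg,\cap)$
are given by
\[\varphi ::= q \mid \neg\varphi \mid (\varphi\land\varphi) \mid
\langle\cR\rangle(\varphi_1,\dots,\varphi_k),\]
where $q$ is a propositional symbol and $\cR$ has arity $k+1$. Formulas of the last kind are
called \emph{diamonds}. We have $\fM,w\Vdash\langle\cR\rangle(\psi_1,\dots,\psi_k)$ iff some
$(w,w_1,\dots,w_k)\in\sem{\cR}_\fM$ satisfies $\fM,w_i\Vdash\psi_i$ for $1\leq i\leq k$. The
other clauses are the usual ones.

Fragments are named by the operators allowed in terms, as in $\PML(p,s,\neg)$, and we write
$\ML$ for $\PML$ if all relation symbols are binary. The logic $\PML_c(p,s,\neg,\cap)$
consists of the formulas with at most $c$ relation symbols, each of arity at most $c$. The
number of propositional symbols is never restricted.

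By pushing $p$ and $s$ inwards, we can write the condition $(x_0,\dots,x_k)\in\sem{\cR}$ as a
Boolean combination of \emph{atoms} $R(x_{\sigma(0)},\dots,x_{\sigma(k)})$, where $\sigma$ is
a permutation of $\{0,\dots,k\}$. This has two immediate consequences.
\begin{description}
\item[Locality.] Whether $\bar w\in\sem{\cR}_\fF$ depends only on which permutations of
$\bar w$ belong to which relations $R^\fF$.
\item[Pullback.] Let $\fG$ be a frame on $W$ and let $h\colon U\to W$ be any map with
$U\neq\varnothing$. The \emph{pullback} of $\fG$ along $h$ is the frame $\fF$ on $U$ with
$R^\fF=\{\bar u\mid h(\bar u)\in R^\fG\}$, where $h$ is applied entrywise. For every term
$\cR$,
\begin{equation}\label{eq:pullback}
\bar u\in\sem{\cR}_\fF \iff h(\bar u)\in\sem{\cR}_\fG.
\end{equation}
\end{description}

The only results that we take from the literature are the following lower bounds.

\begin{proposition}\label{prop:lower}
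\begin{enumerate}
\item Satisfiability is \textsc{ExpTime}-hard for basic modal logic with one binary relation
and the global diamond $\langle\mathrm{E}\rangle$, which means ``in some world''
\cite{H96}, \cite[Exercise 6.8.1]{BRV01}.
\item Satisfiability is \textsc{ExpTime}-hard for $\ML(\neg)$ and \textsc{NExpTime}-hard for
$\ML(\neg,\cap)$ \cite{LS01}.
\item Model checking is \textsc{PTime}-hard for basic modal logic, when both the model and
the formula are part of the input \cite{GO99}.
\end{enumerate}
\end{proposition}

\section{Satisfiability problem of $\PML_c(p,s,\neg,\cap)$}\label{sec:bounded}

The goal of this section is to prove the main theorem of \cite{J23}.

\begin{theorem}\label{thm:main}
For every fixed $c\geq 2$, satisfiability of $\PML(p,s,\neg,\cap)$-formulas with at most $c$
relation symbols, each of arity at most $c$, is \textsc{ExpTime}-complete.
\end{theorem}

Fix a formula $\varphi\in\PML(p,s,\neg,\cap)$ of length $n$. Let $\subf(\varphi)$ be its set
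of subformulas, $\tau$ its set of relation symbols and $m\leq n$ their largest arity
($m=1$ if there are none). The constant $c$ plays no role until Lemma~\ref{lem:hull}.

A \emph{type} is a set $t\subseteq\subf(\varphi)$ which contains a subformula $\neg\psi$ iff
$\psi\notin t$, and a subformula $\psi\land\chi$ iff $\psi,\chi\in t$. Consider a frame $\fF$
in which each world $w$ is labelled with a type $\lambda(w)$, and a diamond
$\delta=\langle\cR\rangle(\psi_1,\dots,\psi_k)\in\subf(\varphi)$. A \emph{witness} for
$\delta$ is a tuple
\[(w_0,\dots,w_k)\in\sem{\cR}_\fF \quad\text{with}\quad \psi_i\in\lambda(w_i)
\text{ for } 1\leq i\leq k.\]
The witness is a \emph{violation} of $\delta$ if $\delta\notin\lambda(w_0)$. A labelled frame
is \emph{sound} if it has no violations. If we pull back a labelled frame along $h$ and label
the result by $\lambda\circ h$, then by \eqref{eq:pullback} a tuple is a witness or a
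violation iff its image is. In particular, pullbacks of sound frames are sound.

\begin{definition}
Let $S$ be a set of types.
\begin{enumerate}
\item $S$ is \emph{compatible} if on every nonempty $X\subseteq S$ with $|X|\leq m$ there is
a sound frame, each type being its own label.
\item $S$ is \emph{saturated} if for every $t\in S$ and every diamond
$\delta=\langle\cR\rangle(\psi_1,\dots,\psi_k)\in t$ there is a sound frame on
$\{0,\dots,k\}$, with labels in $S$, in which $0$ has label $t$ and $(0,\dots,k)$ is a
witness for $\delta$. We call it a \emph{mosaic} for $(t,\delta)$ over $S$.
\end{enumerate}
\end{definition}

Note that subsets of compatible sets are compatible.

\begin{lemma}\label{lem:types}
The formula $\varphi$ is satisfiable iff it belongs to a member of some compatible and
saturated set of types.
\end{lemma}
\begin{proof}
Take a model of $\varphi$ and label each world with the set of subformulas true in it. This
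labelled frame is sound. Let $S$ be its set of labels. For a nonempty $X\subseteq S$, pulling
back along a map that sends each $t\in X$ to a world labelled $t$ gives a sound frame on $X$.
For a diamond $\delta\in t\in S$, take a witness $(w_0,\dots,w_k)$ for $\delta$ with $w_0$
labelled $t$. Pulling back along $i\mapsto w_i$ gives a mosaic for $(t,\delta)$. Thus $S$ is
compatible and saturated.

Conversely, let $S$ be as in the statement. Put $W=S\times\mathbb{N}$ and $\lambda(t,j)=t$.
On every nonempty $X\subseteq W$ with $|X|\leq m$ we choose a sound frame $\fF_X$, labelled
by $\lambda$, as follows.
\begin{enumerate}
\item Go through the countably many pairs $(w_0,\delta)$, where $w_0\in W$ and
$\delta\in\lambda(w_0)$ is a diamond. For each, take a mosaic for $(\lambda(w_0),\delta)$
over $S$, say on $\{0,\dots,k\}$. Pick distinct worlds $w_1,\dots,w_k$, different from $w_0$
and from the finitely many worlds used so far, such that $w_i$ has the same label as $i$.
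Since $k\geq 1$, the set $X=\{w_0,\dots,w_k\}$ has not been treated before. Let $\fF_X$ be
the copy of the mosaic under $i\mapsto w_i$.
\item For every other $X$, let $\fF_X$ be the pullback along $\lambda\colon X\to\lambda(X)$
of a sound frame on $\lambda(X)$, which exists by compatibility.
\end{enumerate}
These frames need not agree where they overlap. Writing $[\bar w]$ for the set of entries of
a tuple $\bar w$, define a model $\fM$ on $W$ by
\[R^\fM=\{\bar w \mid \bar w\in R^{\fF_{[\bar w]}}\},\qquad
V(q)=\{w\mid q\in\lambda(w)\}.\]
All permutations of $\bar w$ have the same set of entries. So, by locality, $\bar w$ is a
witness for $\delta$ in $\fM$ iff it is one in $\fF_{[\bar w]}$. It follows that for every
diamond $\delta\in\subf(\varphi)$,
\begin{equation}\label{eq:truth}
\delta\in\lambda(w)\iff\text{some witness for $\delta$ in $\fM$ begins with $w$.}
\end{equation}
Indeed, step 1 gives the implication from left to right, and the soundness of the frames
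$\fF_X$ gives its converse. By induction on $\psi\in\subf(\varphi)$ we now get that
$\fM,w\Vdash\psi$ iff $\psi\in\lambda(w)$. For propositional symbols this is the definition
of $V$, for $\neg$ and $\land$ it follows from the definition of a type, and for diamonds
from \eqref{eq:truth}. Hence $\varphi$ is true somewhere in $\fM$.
\end{proof}

Two types \emph{agree} on a formula if both or neither of them contain it. For $N\geq 1$ and
a set $K$ of types, let $H_N(K)$ be the set of types $t$ such that for all
$\chi_1,\dots,\chi_N\in\subf(\varphi)$, not necessarily distinct, some member of $K$ agrees
with $t$ on $\chi_1,\dots,\chi_N$. The next lemma is the key step.

\begin{lemma}\label{lem:hull}
Let $\varphi\in\PML_c(p,s,\neg,\cap)$ and $N=c\cdot 2^{c^{c+1}}$. If $K$ is compatible, then
so is $H_N(K)$.
\end{lemma}
\begin{proof}
Otherwise there is a nonempty $X\subseteq H_N(K)$ with $|X|\leq m\leq c$ such that every
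frame on $X$, with each type as its own label, has a violation. There are at most
$2^{c\cdot c^c}$ frames on $X$. For each of them choose one violated diamond, and let
$\Delta$ consist of the chosen diamonds and their arguments. Then $|\Delta|\leq N$, so there
is a map $h\colon X\to K$ such that $t$ and $h(t)$ agree on $\Delta$ for all $t\in X$.

Since $K$ is compatible, there is a sound frame $\fG$ on $h(X)$. Pulling back its relations
along $h$ gives one of the frames on $X$. Let $\delta$ be the diamond chosen for this frame
and let $\bar t$ be a violation of $\delta$ in it. By \eqref{eq:pullback} and the agreement
on $\Delta$, the tuple $h(\bar t)$ is a violation of $\delta$ in $\fG$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Proposition~\ref{prop:lower}(1), because
$\langle\mathrm{E}\rangle$ can be written as $\langle\neg(R\cap\neg R)\rangle$. For the upper
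bound, take $N$ from Lemma~\ref{lem:hull} and run the following algorithm.
\begin{enumerate}
\item[] \textbf{for} every compatible set $K$ of at most $(2n)^N$ types \textbf{do}:
\begin{itemize}
\item[] $S:=H_N(K)$
\item[] \textbf{while} some $t\in S$ contains a diamond $\delta$ with no mosaic for
$(t,\delta)$ over $S$ \textbf{do} remove $t$ from $S$
\item[] \textbf{if} some $t\in S$ contains $\varphi$ \textbf{then accept}
\end{itemize}
\item[] \textbf{reject}
\end{enumerate}

If the algorithm accepts, then the final set $S$ is saturated, and it is compatible by
Lemma~\ref{lem:hull}. So $\varphi$ is satisfiable by Lemma~\ref{lem:types}.

Conversely, let $\varphi$ be satisfiable and let $S^*$ be a set given by
Lemma~\ref{lem:types}. For each of the at most $n^N$ sequences of $N$ subformulas, and each
of the at most $2^N$ membership patterns that types in $S^*$ have on that sequence, select
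one type in $S^*$ with that pattern. The selected types form a set $K\subseteq S^*$ with
$|K|\leq(2n)^N$ and $S^*\subseteq H_N(K)$. It is compatible, so the algorithm tries it unless
it has already accepted. As long as $S^*\subseteq S$, mosaics over $S^*$ are mosaics over
$S$. Hence no member of $S^*$ is ever removed, and the algorithm accepts.

There are at most $2^n$ types, and hence $2^{O(n^{N+1})}$ candidates for $K$. For each of
them, $H_N(K)$ is computed from its definition in time $2^{O(n)}$, and the while-loop makes
at most $2^n$ removals. Testing compatibility, or searching for a mosaic, means inspecting at
most $2^{nm}$ labelled sets of size at most $m$. On each of these there are only constantly
many frames, and each frame is checked in polynomial time. The total time is
$2^{O(n^{N+1})}$, where $N$ depends only on $c$.
\end{proof}

\begin{remark}
Tuples with repeated entries matter. For example,
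$\neg\langle R\cap sR\rangle\top\land\neg\langle\neg R\cap\neg sR\rangle\top$ says at $w$
that exactly one of $R(w,v)$ and $R(v,w)$ holds for each $v$, which fails for $v=w$. A
construction that assigns tables to tuples therefore needs an additional argument for such
tuples, which the last step of the construction in the preprint \cite{J22} does not supply.
Here no separate case arises, because a frame on $X$ covers all tuples over $X$.
\end{remark}

\section{Satisfiability problem of $\PML(p,s,\neg)$}\label{sec:negation}

Without intersection, the algorithm works over arbitrary vocabularies with $N=2$. Pairs of
formulas play a similar role in the automata that Lutz and Sattler \cite{LS01} use for
$\ML(\neg)$.

\begin{theorem}\label{thm:negation}
Satisfiability is \textsc{ExpTime}-complete for $\PML(p,s,\neg)$ and for $\PML(\neg)$, with
no bound on the number of relation symbols or on their arities.
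\end{theorem}

Let $\varphi\in\PML(p,s,\neg)$, with the notation of Section~\ref{sec:bounded}. The term of a
diamond $\delta=\langle\cR\rangle(\psi_1,\dots,\psi_k)$ is now equivalent to a single atom
over some symbol $R$, or to the negation of one. After reordering the coordinates, the
absence of violations of $\delta$ becomes a \emph{rule} of the form
\[\text{if $\lambda(x_i)\in C_i$ for all $0\leq i\leq k$, then }(x_0,\dots,x_k)\notin R\]
in the first case, and the same with $\in R$ in the second. Here $C_0,\dots,C_k$ are the sets
of types $\{t\mid\delta\notin t\},\{t\mid\psi_1\in t\},\dots,\{t\mid\psi_k\in t\}$ in some
order. There is a sound frame on a labelled set iff no tuple is put into a relation by one
rule and kept out of it by another. Indeed, if there is no such conflict, we can let each
relation consist of the tuples that the rules put into it.

\begin{lemma}\label{lem:hull2}
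Let $\varphi\in\PML(p,s,\neg)$. If $K$ is compatible, then so is $H_2(K)$.
\end{lemma}
\begin{proof}
Otherwise two rules, with sets $C_i$ and $D_i$ respectively, conflict on a tuple
$(t_0,\dots,t_k)$ over $H_2(K)$. Then $t_i\in C_i\cap D_i$ for each $i$. Membership in
$C_i\cap D_i$ depends on at most two formulas, so this set also contains some $u_i\in K$. The
same rules conflict on $(u_0,\dots,u_k)$. Thus there is no sound frame on
$\{u_0,\dots,u_k\}\subseteq K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negation}]
Both logics contain $\ML(\neg)$, so Proposition~\ref{prop:lower}(2) gives the lower bound.
For the upper bound, run the algorithm of Section~\ref{sec:bounded} with $N=2$. It is correct
as before, with Lemma~\ref{lem:hull2} in place of Lemma~\ref{lem:hull}.

To decide whether there is a sound frame on a labelled set of size at most $m\leq n$, we now
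list the at most $n\cdot m^m$ demands that the rules make on its tuples, and look for a
conflict. For a mosaic we also check the required labels and add the demand
$(0,\dots,k)\in\sem{\cR}$, which again puts one tuple into a relation or keeps it out. Each
test takes time $2^{O(n\log n)}$. There are $2^{O(n^2)}$ tests for each of the $2^{O(n^3)}$
sets $K$, so the total time is $2^{O(n^3)}$.
\end{proof}

\section{Satisfiability problem with one relation of unbounded arity}\label{sec:one}

Next we show that Theorem~\ref{thm:main} needs its bound on arities, unless
$\textsc{ExpTime}=\textsc{NExpTime}$. The reason is that the permutations of one relation can
simulate many relations.

\begin{theorem}\label{thm:one}
Satisfiability of $\PML(p,s,\neg,\cap)$-formulas with a single relation symbol, whose arity
is part of the input, is \textsc{NExpTime}-hard.
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:lower}(2). Let $\varphi\in\ML(\neg,\cap)$ be a formula over
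$R_1,\dots,R_r$, where $r\geq 1$. Take a symbol $T$ of arity $r+2$ and fresh propositional
symbols $q_1,\dots,q_r$. For an $r$-tuple $\bar z$, let $\bar z^{(i)}$ be $\bar z$ with its
first and $i$th entries exchanged. Let $\cT_i$ be a term that holds of $(x,y,\bar z)$ iff $T$
holds of $(x,y,\bar z^{(i)})$. There is such a term of length $O(r^2)$, because an exchange
is a product of $O(r)$ exchanges of adjacent entries, each of the form $p^jsp^{r+2-j}$.

Let $\cR^*$ be the term $\cR$ with each $R_i$ replaced by $\cT_i$. Let $\psi\mapsto\psi^*$
fix propositional symbols, commute with $\neg$ and $\land$, and send $\langle\cR\rangle\chi$
to $\langle\cR^*\rangle(\chi^*,q_1,\dots,q_r)$. We claim that $\varphi$ is equisatisfiable
with the polynomial-time computable formula
\[\varphi':=\varphi^*\land\langle\neg(T\cap\neg T)\rangle(q_1,q_1,q_2,\dots,q_r).\]

Let $\fM$ be a model of $\varphi$. By \eqref{eq:pullback}, pulling back the relations and the
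valuation along a surjection preserves truth, so we may assume that $\fM$ has distinct worlds
$z_1,\dots,z_r$. Put $V(q_i)=\{z_i\}$ and
$T^\fM=\{(x,y,\bar z^{(i)})\mid 1\leq i\leq r,\ (x,y)\in R_i^\fM\}$. The tuples
$\bar z^{(i)}$ are distinct, so $(x,y,\bar z)\in\sem{\cT_i}_\fM$ iff $(x,y)\in R_i^\fM$, and
this equivalence extends to Boolean combinations. By induction, $\psi$ and $\psi^*$ hold in
the same worlds for each $\psi\in\subf(\varphi)$. The second conjunct of $\varphi'$ holds
everywhere, so $\varphi'$ is satisfiable.

Conversely, let $\fN$ be a model of $\varphi'$ with domain $W$ and valuation $V$. The second
conjunct makes $Z=V(q_1)\times\dots\times V(q_r)$ nonempty. Define $\fM$ on $W\times Z$ by
taking the valuation from the first coordinate and putting
\[((x,\bar u),(y,\bar z))\in R_i^\fM\iff(x,y,\bar z)\in\sem{\cT_i}_\fN.\]
This equivalence also extends to Boolean combinations. By induction,
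$\fM,(x,\bar u)\Vdash\psi$ iff $\fN,x\Vdash\psi^*$ for each $\psi\in\subf(\varphi)$, since in
the case of a diamond both sides quantify over the same pairs $(y,\bar z)\in W\times Z$. So
$\varphi$ is satisfiable.
\end{proof}

\section{Model checking problem of $\PML(p,s,\neg,\cap)$}\label{sec:mc}

For completeness, we note that viewing terms as Boolean combinations of atoms also gives the
model checking result of \cite{J22}. The input consists of a formula, a finite model given by
lists of its worlds and of the tuples in its relations, and a world of that model.

\begin{theorem}\label{thm:mc}
With this input, model checking for $\PML(p,s,\neg,\cap)$ is \textsc{PTime}-complete.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}(3). For the upper bound we compute the truth
sets of the subformulas bottom-up. The only nontrivial step is to decide whether
$\sem{\cR}$ meets $B=\{w\}\times A_1\times\dots\times A_k$, where the $A_i$ are known truth
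sets. Let $D$ be the set of tuples that satisfy at least one atom of $\cR$. It can be listed
in polynomial time, because each atom defines a permuted copy of an input relation. Now
$\sem{\cR}$ meets $B$ iff either it contains a tuple of $B\cap D$, or $|B|>|B\cap D|$ and
$\cR$ is true when all its atoms are false. Since $|B|=|A_1|\cdots|A_k|$, both conditions can
be checked in polynomial time.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have given a direct proof that satisfiability for polyadic Boolean modal logic with
permutations is \textsc{ExpTime}-complete when the number of relations and their arities are
bounded. Beyond ordinary type elimination, it uses one fact: compatibility is preserved by
$H_N$ for a constant $N$. For $\PML(p,s,\neg)$ this holds with $N=2$ over all vocabularies,
which gave \textsc{ExpTime}-completeness for that logic as well.

We leave two questions open. The exponent in our running time is a polynomial whose degree
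grows very quickly with $c$, and we do not know how far it can be lowered. Also, pullbacks do
not preserve the identity relation, so our argument does not cover the extension with
equality proposed in \cite{J22}.

\end{document}
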